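# On the Importance of Historical Gradients in Training GCNs: Optimal Trade-offs between Snapshots and Samples

Claude

*Autonomous unpublished manuscript*

**Abstract.** Variance-reduced training of graph convolutional networks (GCNs) accesses the graph through neighbor samples and through occasional full-graph snapshots. Cong, Ramezani and Mahdavi obtain an $O(1/\sqrt T)$ rate by storing the node embeddings from each snapshot, and an $O(1/T)$ rate by also storing the layerwise gradients. We determine the best rates that any algorithm can extract from this information. With $Q$ samples and $S\le Q$ snapshots, the optimal squared gradient norm is $1/(QS)$ when embeddings are stored, and $1/(QS^{4/3})$ when layerwise gradients are stored as well. The upper bounds hold, up to logarithms, for every fixed architecture and every graph. The lower bounds hold, up to an arbitrarily small power of $Q$, against all randomized algorithms, already for two-layer GCNs on unweighted graphs. For constant batch size and snapshot gap the optimal rates are $T^{-2}$ and $T^{-7/3}$. Historical gradients therefore give a polynomial gain that no use of historical embeddings can replace.

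## 1 Introduction

The embedding of a node in a GCN depends on its whole multi-hop neighborhood, so exact gradients are expensive on large graphs. Neighbor sampling [2] lowers the cost but biases the gradient. A common remedy is to correct the samples with stored values from earlier iterations [3, 4, 5].

Cong, Ramezani and Mahdavi [1] organize such methods into three classes. SGCN uses samples only. SGCN+ takes periodic full-graph snapshots and stores their node embeddings. SGCN++ also stores the gradients with respect to those embeddings. The guarantees improve from one class to the next, but they are upper bounds for particular update rules. They do not tell us how far each rate can be improved, or whether a better use of embeddings would make the stored gradients unnecessary.

We answer both questions in a model that counts accesses to the graph and leaves other computation free. The table gives rates for the squared gradient norm. With constant batch size and snapshot gap, $T$ iterations use $\Theta(T)$ samples and $\Theta(T)$ snapshots.

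| Information | Guarantee in [1] | Optimal rate | For $Q\asymp S\asymp T$ |
|---|---|---|---|
| Samples (SGCN) | $T^{-1/2}$ + residual error | $Q^{-1}$ | $T^{-1}$ |
| Also embeddings and full gradients (SGCN+) | $T^{-1/2}$ | $Q^{-1}S^{-1}$ | $T^{-2}$ |
| Also layerwise gradients (SGCN++) | $T^{-1}$ | $Q^{-1}S^{-4/3}$ | $T^{-7/3}$ |

The first row is the usual Monte Carlo rate and serves as a baseline. The other two rows are our results.

**Contributions.**

- We prove lower bounds that hold jointly in the numbers of samples and snapshots. The hard instances are GCNs whose features, labels, activation and loss are known to the algorithm. Only the edges are hidden.
- We give matching algorithms for every fixed depth, with constants independent of the size and degrees of the graph.
- We show that storing both tables is worth one additional order of smoothness. The exponent $4/3$ is the one associated with Lipschitz Hessians [11], although we assume only Lipschitz first derivatives.

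**Organization.** Section 2 reviews related work and Section 3 defines the model. Sections 4, 5 and 6 treat the three rows of the table. The upper bounds are proved in Appendix A and the lower bounds in Appendix B.

## 2 Related works

**Training GCNs via sampling.** VRGCN [3] and GNNAutoScale [4] use historical embeddings. SGCN++ [1] and LMC [5] also reuse backward quantities. For finite-sum coupled compositional objectives, MSVR [10] attains an $O(1/T)$ rate. We know of no earlier lower bound that separates the two kinds of history.

**Theoretical analysis.** Sato, Yamada and Kashima [6] approximate GCN embeddings and gradients with a number of samples independent of the graph, and prove optimality for one layer. Multilevel Monte Carlo [7] gives nearly parametric rates for nested expectations of fixed depth [8, 9]. Our Lemma 1 is a variant of these results. None of these works has a snapshot oracle.

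**Lower bounds for stationary points.** Carmon et al. [11] prove dimension-free black-box lower bounds using chains that can be discovered only one link at a time. Fixed dimension is studied in [12, 13], and recently in [14, 15]. In particular, the randomized complexity on the $d$-dimensional cube with a Lipschitz Hessian is of order $\epsilon^{-3d/(2(d+6))}$ for $d\ge5$ [15].

These bounds do not apply directly here. A snapshot returns values at every node, and samples carry information about the objective at all parameters at once. We use a chain in the spirit of [11], with coordinates reused as in reversible computation [16]. We claim no new black-box bound for it. Its role is to let each secret affect only a bounded number of terms, so that the chain can be hidden in a graph.

**Other ideas used.** The warm start by grid search is due to Vavasis [12]. Correcting a statistical surrogate with exact information appears in DANE [17]. That forward and adjoint errors multiply is classical in numerical analysis [18]. Our use of cosine neurons follows Barron [19].

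## 3 Problem formulation

Consider an undirected graph on $N$ nodes with no isolated node, and let $\mathbf L$ be its row-normalized adjacency matrix. Node $i$ has feature $x_i$ and label $y_i$. With $H^{(0)}=X$, an $L$-layer GCN and its loss are

$$
Y^{(\ell)}=\mathbf L H^{(\ell-1)},\qquad H^{(\ell)}=\sigma\big(Y^{(\ell)}W^{(\ell)}\big),\qquad \mathcal L(\theta)=\frac1N\sum_{i=1}^N \mathrm{Loss}\big(H_i^{(L)},y_i\big).
$$

The *forward tables* are $Y^{(1)},\dots,Y^{(L)}$, which determine all embeddings. The *backward tables* are $D^{(\ell)}=N\,\partial\mathcal L/\partial H^{(\ell-1)}$ for $2\le \ell\le L$. Up to the factor $N$, these are the layerwise gradients of [1] that enter $\nabla\mathcal L$.

**Assumption 1.** The functions $\sigma$, $\sigma'$, $\mathrm{Loss}(\cdot,y)$ and $\nabla\mathrm{Loss}(\cdot,y)$ are $B$-Lipschitz. The quantities $\|x_i\|$, $|\sigma(0)|$ and $|\mathrm{Loss}(0,y)|$ are at most $B$.

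We bound features node by node, so that $B$ need not grow with $N$. The analysis in [1] assumes that the weights stay bounded. We enforce this by requiring the vector $\theta$ of all $p$ weights to lie in $\Theta=[-1,1]^p$.

Stationarity is measured by the norm $\mathcal G(\theta)$ of the projected gradient. This is the distance from $-\nabla\mathcal L(\theta)$ to the normal cone of $\Theta$ at $\theta$. Equivalently, it is the largest rate of decrease along a feasible direction of norm at most one. In the interior it equals $\|\nabla \mathcal L(\theta)\|$.

An algorithm knows everything except the edges. It may be randomized and adaptive, and it may use the following queries.

- A **sample** returns a uniform neighbor of a chosen node, or tells whether a chosen pair is an edge.
- A **forward snapshot** at $\theta\in\Theta$ returns $\mathcal L$, $\nabla\mathcal L$ and all forward tables.
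- A **double snapshot** also returns all backward tables.

The budgets are $Q$ samples and $S$ snapshots, with $1\le S\le Q$. Each number in a snapshot may carry an arbitrary rounding error of at most $\tau=Q^{-c_0}$, where $c_0\ge2$ is any fixed constant. We limit precision because, with generic features, one exact table encodes the entire graph.

**Definition 1.** A function $\mathcal R(Q,S)$ is the *optimal rate* for a query model if the following hold for all sufficiently large $Q$ and all $1\le S\le Q$.

1. For every architecture and $B$ there is a constant $C$ and an algorithm that, on every instance, achieves $\mathcal G^2\le C(\log Q)^{2L+3}\,\mathcal R$ with probability at least $1-1/Q$.
2. For every $\eta>0$ there is a fixed architecture and a fixed $B$ for which every algorithm, on some instance, has $\mathcal G^2\ge Q^{-\eta}\,\mathcal R$ with probability at least $1/2$.

In all our lower bounds the architecture has two layers and hidden width one. Its input dimension depends only on $\eta$.

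## 4 SGCN: The limit of sampling alone

**Theorem 1 (Samples only).** *Under Assumption 1, the optimal rate without snapshots is $Q^{-1}$.*

The upper bound is essentially known [8, 9]. One multilevel sample estimates $\mathcal L$ and $\nabla \mathcal L$ everywhere on $\Theta$ with error $O(\nu)$, where

$$
\nu^2=(\log Q)^{2L+3}/Q .
$$

Thus the residual error in [1] comes from the plug-in estimator and can be avoided. The same sample also locates a point whose loss is within $O(\nu)$ of the minimum. We now ask how quickly snapshots improve on this.

## 5 SGCN+: The limit of zeroth-order variance reduction

Snapshots at $p+1$ nearby points give an affine approximation to every embedding. Within distance $r$ of these points, its error is $O(r^2)$ and the error of its derivative is $O(r)$. We use samples only to estimate these errors. This gives a gradient estimate accurate to $O(r\nu)$, which drives the following method. Here $L_{\mathrm F}$ bounds the Lipschitz constant of $\nabla\mathcal L$.

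**Algorithm 1** (radius $r\le1$, tolerance $\varepsilon$).

1. Spend all samples on the multilevel design of Lemma 1. Let $\theta$ minimize the resulting estimate of $\mathcal L$ over a $Q^{-1/2}$-net of $\Theta$.
2. If there is no anchor $\theta_0$ yet, or if $\|\theta-\theta_0\|>r$, set $\theta_0=\theta$ and take snapshots at $\theta_0$ and at $\theta_0\pm re_i$, with one feasible sign for each $i\le p$.
3. Compute the estimate $\hat g$ of Lemma 3. Let $\theta^+$ be the projection of $\theta-\hat g/L_{\mathrm F}$ onto $\Theta$.
4. If $L_{\mathrm F}\|\theta^+-\theta\|\le4\varepsilon$, output $\theta^+$. Otherwise set $\theta=\theta^+$ and go to step 2.

**Theorem 2 (Historical embeddings).** *Under Assumption 1, the optimal rate with forward snapshots is $Q^{-1}S^{-1}$.*

The lower bound allows the algorithm to keep every past table and every past full gradient, and to choose its samples adaptively.

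## 6 SGCN++: The limit of doubly variance reduction

The $O(r)$ error in Section 5 enters the gradient linearly to leading order. Its coefficients are exactly the backward tables at the anchor. Once those tables are stored, the leading term can be computed without sampling, and what remains is $O(r^2)$. Algorithm 1 can then use a gradient estimate accurate to $O(r^2\nu)$.

**Theorem 3 (Historical embeddings and gradients).** *Under Assumption 1, the optimal rate with double snapshots is $Q^{-1}S^{-4/3}$.*

Theorems 2 and 3 separate the two kinds of history. Within the range $1\le S\le Q$, and up to the factors in Definition 1, reaching $\mathcal G\le\epsilon$ takes $(Q\epsilon^2)^{-1}$ forward snapshots but only $(Q\epsilon^2)^{-3/4}$ double snapshots.

**Why no further gain is possible.** We plant a chain of about $S$ secret locations in the edge probabilities. Each secret changes these probabilities by about $Q^{-1/2}$, too little for samples to identify it. Each snapshot reveals at most one more secret.

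At scale $r$, a smooth activation can carry a signal of amplitude $r^2$. Such a signal can be hidden from forward tables taken elsewhere. To hide it from the backward tables too, we modulate it by an oscillating loss derivative, which costs another factor $r$. The two amplitudes $r^2$ and $r^3$ give the two exponents.

**Scalability.** The grid search in step 1 is exponential in $p$. If it is replaced by an arbitrary starting point, then for $Q=S=T$ the same algorithm attains $\widetilde O(T^{-3/2})$ with forward snapshots and $\widetilde O(T^{-5/3})$ with double snapshots (Appendix A.2). All these statements concern graph accesses, and we make no claim about running time.

**Scope of the lower bounds.** The hard graphs are dense and much larger than $Q$. They satisfy $\|\mathbf L\|_{\mathrm F}=O(1)$, as assumed in [1]. The activation and loss depend on $Q$ and $S$, while their constant $B$ does not. The bounds therefore limit every analysis based on Assumption 1, and leave open faster rates for a particular activation.

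## 7 Conclusion

We have determined the optimal exponents for the three kinds of graph access used in [1]. Beyond the Monte Carlo rate, $S$ snapshots gain a factor $S$ if embeddings are stored and a factor $S^{4/3}$ if layerwise gradients are stored too. The range $S>Q$ and the exact exponents for each individual input dimension remain open.

## Appendix A. Proof of the upper bounds

Constants in this appendix depend only on the architecture and $B$. We write $k=1,2,3$ for the models of Theorems 1, 2 and 3.

Put $h_j^{(\ell)}(\theta,y)=\sigma(yW^{(\ell)})$ for $\ell<L$, and $h_j^{(L)}(\theta,y)=\mathrm{Loss}(\sigma(yW^{(L)}),y_j)$. Let $P^{(\ell)}=\mathbf L$ for $\ell\le L$ and $P^{(L+1)}=\frac1N\mathbf 1^\top$. Then

$$
Y^{(\ell+1)}=P^{(\ell+1)}h^{(\ell)}(\theta,Y^{(\ell)}),\qquad Y^{(L+1)}=\mathcal L. \tag{1}
$$

The matrices are row-stochastic. By induction, every $Y_j^{(\ell)}(\theta)$ and every $h_j^{(\ell)}(\theta,Y_j^{(\ell)}(\theta))$ is $O(1)$ on $\Theta$, and has an $O(1)$-bounded, $O(1)$-Lipschitz Jacobian.

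### A.1 Supporting lemmas

**Lemma 1 (Nested averages).** *Let $v^{(0)}$ be known, and let $v_i^{(\ell)}=\sum_jP_{ij}^{(\ell)}\Psi_j^{(\ell)}(v_j^{(\ell-1)})$ for $\ell\le L+1$. Suppose the maps $\Psi$ are known, $O(1)$-bounded and $O(1)$-Lipschitz, in dimension $O(1)$. For every constant $c$, there is an estimator of $v^{(L+1)}$ that uses at most $Q$ samples and has error $O(\nu)$ with probability at least $1-Q^{-c}$.*

*The samples do not depend on the maps. Changing the maps by $\delta$ in supremum norm changes the estimate by $O(\delta\log^{L+1}Q)$.*

*Proof.* Set $\hat v^{0,n}=v^{(0)}$. Define $\hat v_i^{\ell,n}$ as the sum over $l=0,\dots,n$ of the average of $(n+1)2^{n-l}$ independent copies of

$$
\Psi_j^{(\ell)}(\hat v_j^{\ell-1,l})-\Psi_j^{(\ell)}(\hat v_j^{\ell-1,l-1}),\qquad j\sim P_{i,\cdot}^{(\ell)},
$$

with the second term omitted for $l=0$.

We claim that the mean-square error is $O(2^{-n})$. Suppose this holds for $\ell-1$. The expectations telescope, so the bias is $O(2^{-n/2})$. The displayed difference has second moment $O(2^{-l})$, so the variance is $\sum_l O(2^{-l})/((n+1)2^{n-l})=O(2^{-n})$. The same induction bounds the number of samples by $O((n+1)^{2\ell}2^n)$.

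Take the coordinatewise median of $O(\log Q)$ copies of $\hat v^{L+1,n}$, with $n$ as large as the budget allows. Then $2^{-n}=O(\nu^2)$, which gives the error bound. Each layer amplifies a perturbation by $O(n+1)$, and the median does not amplify it. ∎

When a map has the required bounds only on a ball containing its true argument, we precompose it with the projection onto that ball.

**Lemma 2 (Global estimates).** *With probability at least $1-1/(2Q)$, one obtains estimates of $\mathcal L(\theta)$ and $\nabla \mathcal L(\theta)$ with error $O(\nu)$ for all $\theta\in\Theta$.*

*Proof.* Equation (1) and its derivative form a recursion for $(Y,\nabla Y)$ as in Lemma 1. Its maps are Lipschitz in $\theta$. Take a union bound over a net of size $Q^{O(1)}$, and extend to $\Theta$ using the last statement of Lemma 1. ∎

**Lemma 3 (Local estimates).** *Let $k\in\{2,3\}$ and $Q^{-1/k}\le r\le1$. With probability at least $1-1/(2Q)$, the following holds for all $\theta_0,\theta\in\Theta$ with $\|\theta-\theta_0\|\le r$. The samples and the $p+1$ snapshots anchored at $\theta_0$ determine an estimate $\hat g$ with*
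$$\|\hat g-\nabla\mathcal L(\theta)\|=O(r^{k-1}\nu).$$

*Proof.* First suppose the snapshots are exact. Let $\bar Y_j^{(\ell)}$ and $\bar h_j^{(\ell)}$ be the affine interpolants of $Y_j^{(\ell)}(\theta)$ and $h_j^{(\ell)}(\theta,Y_j^{(\ell)}(\theta))$ at the snapshot points. They are known, and linearity gives $\bar Y^{(\ell+1)}=P^{(\ell+1)}\bar h^{(\ell)}$.

Put $a=Y-\bar Y$ and $b=\nabla a$. At every node, $a=O(r^2)$ and $b=O(r)$. Both vanish for $\ell=1$. Dropping layer indices on the right, (1) gives

$$
a^{(\ell+1)}=P\big[h(\theta,\bar Y+a)-\bar h\big],\qquad b^{(\ell+1)}=P\,\psi(a,b),
$$

where

$$
\psi(a,b)=\partial_\theta h(\theta,\bar Y+a)+\partial_yh(\theta,\bar Y+a)(\nabla\bar Y+b)-\nabla\bar h .
$$

In the variables $(a/r^2,\,b/r)$, these maps are $O(1)$-Lipschitz on bounded balls. They are $O(1)$ at the true arguments, by the interpolation error bounds for $\bar h$, and hence on these balls. Lemma 1 therefore estimates $b^{(L+1)}$ with error $O(r\nu)$. Since $\nabla\mathcal L=\nabla\bar Y^{(L+1)}+b^{(L+1)}$, this handles $k=2$.

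For $k=3$, define

$$
s=\psi(0,0),\qquad J=\partial_yh(\theta_0,Y(\theta_0)),\qquad q(a,b)=\psi(a,b)-s-Jb .
$$

Then $q(0,0)=0$, and $q$ is $O(1)$-Lipschitz in $a$. It is $O(r)$-Lipschitz in $b$, because $\partial_yh(\theta,\bar Y+a)-J=O(r)$. Split $b=b_{\rm lin}+c$, where both parts start at zero and

$$
b_{\rm lin}^{(\ell+1)}=P[Jb_{\rm lin}+s],\qquad c^{(\ell+1)}=P[Jc+q(a,b)].
$$

The first recursion is the linearization of (1) at $\theta_0$, with $s^{(\ell)}$ added to the output of layer $\ell$. With the convention $D_j^{(L+1)}=1$, the chain rule gives

$$
b_{\rm lin}^{(L+1)}=\sum_{\ell=1}^L\frac1N\sum_j D_j^{(\ell+1)}(\theta_0)^\top s_j^{(\ell)}. \tag{2}
$$

This is known from the backward tables. The triple $(a/r^2,\,b/r,\,c/r^2)$ satisfies the hypotheses of Lemma 1, so $c^{(L+1)}$ is estimated with error $O(r^2\nu)$.

For each choice of signs in step 2, all the maps are $Q^{O(1)}$-Lipschitz in $(\theta_0,\theta)$. A net argument as in Lemma 2 makes the bounds uniform.

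Finally, rounding changes the interpolants by $O(\tau)$ and their Jacobians by $O(\tau/r)$. Row-stochasticity gives $\frac1N\sum_j\|D_j^{(\ell)}\|=O(1)$, so (2) changes by $O(\tau/r)$. By the last statement of Lemma 1, $\hat g$ changes by $O((\tau/r)\log^{L+1}Q)$. This is $O(r^{k-1}\nu)$, because $\tau\le Q^{-2}$ and $r^k\ge1/Q$. ∎

### A.2 Remaining steps toward the upper bounds

Work on the events of Lemmas 2 and 3. Let $\varepsilon=Cr^{k-1}\nu$ bound the gradient error. For $k=1$, use the estimate of Lemma 2 and omit step 2.

Write $\delta=\theta^+-\theta$. The projection gives $\langle\hat g,\delta\rangle\le-L_{\mathrm F}\|\delta\|^2$. Hence every step that does not terminate satisfies

$$
\mathcal L(\theta^+)-\mathcal L(\theta)\le-\tfrac{L_{\mathrm F}}2\|\delta\|^2+\varepsilon\|\delta\|\le-\varepsilon\|\delta\|.
$$

Such steps have length above $4\varepsilon/L_{\mathrm F}$, so the algorithm terminates. At termination, $-\hat g-L_{\mathrm F}\delta$ lies in the normal cone at $\theta^+$. Therefore $\mathcal G(\theta^+)\le\varepsilon+2L_{\mathrm F}\|\delta\|\le9\varepsilon$. This proves the upper bound in Theorem 1.

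The starting loss is within $O(\nu)$ of the minimum. The nonterminating steps thus have total length $O(\nu/\varepsilon)$, and there are $1+O(\nu/(\varepsilon r))=O(r^{-k})$ anchors. Choose $r=(C_1/S)^{1/k}$ with $C_1$ large. Then at most $S$ snapshots are used, and

$$
\mathcal G^2=O\big(\nu^2S^{-2+2/k}\big).
$$

If $S<C_1$, the bound for $k=1$ suffices. This proves the upper bounds in Theorems 2 and 3. ∎

From an arbitrary starting point the initial gap is $O(1)$, so there are $O(1/(r^k\nu))$ anchors. For $Q=S=T$, the choice $r^k=C_1/(T\nu)$ gives the two rates stated under "Scalability".

## Appendix B. Proof of the lower bounds

Fix $\eta\in(0,1/2]$. Let $k=2$ for forward snapshots and $k=3$ for double snapshots. Set

$$
\Lambda=\lceil Q^{\eta/40}\rceil,\qquad J_0=\lceil40/\eta\rceil+1,\qquad m=9J_0,\qquad \lambda=\Lambda^{-2}Q^{-1/2}.
$$

Let $J\le J_0$ be the least positive integer with $\Lambda^J>S$. Then $\Lambda^J\le\Lambda S$. Constants now depend only on $\eta$, and $Q$ is large. A quantity is *negligible* if it is $O_n(Q^{-n})$ for every $n$.

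### B.1 A chain with local secrets

**Scales and windows.** Fix smooth functions $\omega,\chi:\mathbb R\to[0,1]$ as follows. The function $\omega$ is supported in $(-2,2)$ and equals one on $[-3/2,3/2]$. The function $\chi$ is supported in $(-1,1)$, equals one on $[-1/4,1/4]$, and satisfies $\sum_{i\in\mathbb Z}\chi(t-i)=1$. Put $\kappa=12\|\omega'\|_\infty\ge24$. For $0\le j\le J+1$, define

$$
R_j=\Lambda^{(j-J)/k-2},\qquad \mu_j=\kappa^{2j}R_j^k\Lambda^{-2},\qquad \epsilon_0=R_0^{k-1}\Lambda^{-8}.
$$

These satisfy

$$
\mu_j=\kappa^2\Lambda\mu_{j-1},\qquad \mu_j/R_{j+1}\ge\Lambda^5\epsilon_0,\qquad \epsilon_0\ge\Lambda^{-13}S^{-1+1/k}. \tag{3}
$$

**Coordinates.** A *register* is a block of $m$ coordinates. A *workspace* of level zero is empty. A workspace of level $j\ge1$ consists of one *clock* coordinate and five registers, all of level $j$, together with five workspaces of level $j-1$.

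The variable $w\in[-1,1]^d$ consists of two registers of level $J+1$ and one workspace of level $J$. We add unused coordinates so that $d$ depends only on $\eta$.

**Keys.** A *key* $v$ is assigned to a register, say of level $j$, and has a location $u_v\in[0,\Lambda]^m$. Writing $y$ for the content of that register divided by $R_j$, put

$$
\rho_v=\|y-u_v\|,\qquad g_v=e^{-\rho_v^2},\qquad G_v=e^{-\rho_v^2/\Lambda^2}.
$$

A term $-g_aG_b$ pulls the register of $b$ toward its location when the register of $a$ is already near its own.

**Gadgets.** For keys $a,b$ in distinct registers of level $j+1$, we define a function $\Gamma_j(a,b)$ that uses a workspace of level $j$. First,

$$
\Gamma_0(a,b)=-\mu_0(g_aG_b+g_bG_a).
$$

For $j\ge1$, let $t$ be the clock divided by $R_j$. Create new keys $v_0,\dots,v_\Lambda$, and assign $v_i$ to register $i\bmod5$. Define

$$
\begin{aligned}
\Gamma_j(a,b)={}&-\mu_j\big[g_a+g_bG_a+\omega(t)g_aG_{v_0}+\omega(t-\Lambda)g_{v_\Lambda}G_b\big]\\
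&-2\kappa\mu_j(t+1)\sum_{i=0}^{\Lambda}\chi(t-i)g_{v_i}+\sum_{i=1}^{\Lambda}\omega(t-i)\,\Gamma_{j-1}(v_{i-1},v_i),
\end{aligned}
$$

where the $i$th subgadget uses workspace $i\bmod5$.

Place one key in each of the two top registers and expand $\Gamma_J$ between them. Number all keys $0,\dots,M$ in depth-first order: $a$, $v_0$, the keys inside the first subgadget, $v_1$, and so on up to $v_\Lambda$, then $b$. Thus $\Lambda^J\le M=O(\Lambda^J)$. Set $u_0=0$, and draw the other locations independently and uniformly.

Let $\mathcal B$ be the box that restricts each level-$j$ coordinate to $[0,\Lambda R_j]$, except that it restricts the register of key $0$ to $\{0\}$. Our target function is

$$
\Phi=\Gamma_J(0,M)+\Phi_0,\qquad \Phi_0(w)=\operatorname{dist}(w,\mathcal B)^2+\sum_{j=1}^J\ \sum_{\text{level-}j\text{ clocks}}\kappa\mu_j\,t .
$$

The function $\Phi_0$ is a sum of functions of single coordinates and does not depend on the random locations.

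After expansion, each *term* of $\Gamma_J$ is $-g_aG_b$ or $-g_a$, multiplied by a nonnegative function of the clocks. Call $a$ its *source*. Call the term *live* at $w$ if its clock factor is nonzero there. A term that is not live has zero gradient, since that factor is smooth and nonnegative. The following properties hold.

- **(P1)** Each key occurs in at most seven terms.
- **(P2)** A term with source $a$ involves only keys numbered at most $a+1$.
- **(P3)** At each point there are $O(1)$ live terms. They use at most one key per register and at most one gadget per workspace.

The first two are read off from the definition. For (P3), a clock value $t$ activates at most four consecutive subgadgets, and only keys $v_i$ with $t-3<i<t+2$. These indices are distinct modulo five. Now apply induction on the level.

Call a key $v$ *present* at $w$ if $\rho_v\le\Lambda^{-2}$, and *absent* if $g_v\le\Lambda^{-2}$.

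**Lemma 4.** *If no feasible unit direction at $w$ decreases $\Phi$ at a rate above $\epsilon_0$, then key $M$ is present.*

*Proof. Confinement.* A level-$j$ coordinate occurs only in terms from gadgets of level at most $j$. By (P3), the partial derivative of $\Phi-\operatorname{dist}(\cdot,\mathcal B)^2$ in that coordinate is $O(\Lambda\mu_j/R_j)=o(R_j)$. Also $\epsilon_0=o(R_j)$. The coordinate is therefore within $R_j/4$ of its interval in $\mathcal B$, since otherwise moving toward that interval violates the hypothesis. In particular, all used coordinates are interior to $[-1,1]$, and $G_v\ge e^{-4m}$ for every key.

*Forces on keys.* Suppose $a$ occurs in a live term, and move its register straight toward its location. By (P3) and monotonicity in $\rho_a$, no term increases to first order. The distance to $\mathcal B$ does not increase either. The rate of decrease of each individual summand is therefore at most $\epsilon_0$. Applied to the distance term, this shows that key $0$ is present.

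Call a term $-\mu_jg_aG_b$ or $-\mu_jg_a$ *open* if all windows multiplying it equal one. For an open term, the same argument and (3) give $\rho_ag_a=O(\Lambda^{-5})$. If the term contains $G_b$, they also give $g_a\rho_b=O(\Lambda^{-3})$. Hence:

$$
\text{in an open term, } a \text{ is present or absent; if } a \text{ is present and } G_b \text{ occurs, } b \text{ is present.} \tag{4}
$$

*Induction on gadgets.* We claim that if all windows multiplying $\Gamma_j(a,b)$ equal one, then $a$ and $b$ are both present or both absent. For $j=0$, this follows from (4).

Let $j\ge1$. By (4), each of $a,b$ is present or absent, and presence of $b$ implies presence of $a$. It remains to assume that $a$ is present and show that $b$ is.

We have $t\in[-1/4,\Lambda+1/4]$. Choose $i\in\{1,\dots,\Lambda\}$ so that $[i-1,i]$ is nearest to $t$. Then $\omega(t-i)=1$. By induction, $v_{i-1}$ and $v_i$ are both present or both absent. Write $I=1$ or $I=0$ accordingly.

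No other key contributes to the sum containing $\chi$, and the weights $\chi$ sum to one throughout $[-1/4,\Lambda+1/4]$. That sum and the linear clock term in $\Phi_0$ thus contribute $\kappa\mu_j(1-2I+O(1/\Lambda))$ to $\partial_t\Phi$.

Induction on the level gives $|\Gamma_j|\le4\kappa\Lambda\mu_j$, so $|\Gamma_{j-1}|\le\mu_j$ by (3). At most six factors $\omega$ in this clock have nonzero derivative. They contribute at most $6\|\omega'\|_\infty\mu_j=\kappa\mu_j/2$ in absolute value.

Apart from the distance term, $\partial_t\Phi$ therefore has the sign of $1-2I$ and magnitude at least $\mu_j$. Since $\mu_j/R_j>\epsilon_0$, the distance term must oppose it. There are two cases.

- If $I=0$, then $t<0$ and $v_0$ is absent. But the term containing $g_aG_{v_0}$ is open, which contradicts (4).
- If $I=1$, then $t>\Lambda$ and $v_\Lambda$ is present. The term containing $g_{v_\Lambda}G_b$ is open, so $b$ is present.

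This proves the claim. Apply it to $\Gamma_J(0,M)$. ∎

### B.2 Realizing the chain as a GCN

**Fourier form of the terms.** Write a term $s$ from a level-$j$ gadget as $R_j^kf_s(Tw)$. Here $T$ selects the coordinates that occur in the term and rescales them. It divides each clock and the source register by the $R$ of their level, and the register in the factor $G_b$ by $\Lambda$ times the $R$ of its level. All these levels are at least $j$, so $\|T\|\le1/R_j$.

If $a$ is the source, then

$$
f_s(y,z')=e^{-\|y-u_a\|^2}f_s^0(z'), \tag{5}
$$

where $f_s^0$ is a translate, by a vector of norm $O(\Lambda)$, of a function whose Schwartz seminorms are $O(1)$. Consequently

$$
f_s(z)=\int\hat f_s(\xi)e^{\mathrm i\langle\xi,z\rangle}d\xi,\qquad |\hat f_s(\xi)|\le C_n(1+\|\xi\|)^{-n}\quad\text{for every } n.
$$

The *shape* of a term consists of $j$, $T$ and the source register. There are $O(1)$ shapes. When discussing one shape, we write $z=Tw$ and $r=r_j=R_j/\Lambda$. Put $\varrho=\Lambda^{1/d}$.

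**Architecture.** The weights are $W^{(1)}=W=(w_0,w)\in[-1,1]^{d+1}$ and $W^{(2)}=\beta\in[-1,1]$. Choose an activation with

$$
\sigma(x)=1+x/2\ \ (|x|\le4),\qquad \sigma(10(j+1)+x)=r_j^2\cos(x/r_j)\ \ (|x|\le1,\ 0\le j\le J).
$$

Joining these pieces with fixed smooth cutoffs gives $|\sigma|\le4$ and $|\sigma'|,|\sigma''|=O(1)$.

**Nodes.** Each node independently receives one of $n_c=O(1)$ equally likely classes, and then a type within its class.

- *Input classes* $(i,\pm)$, for $0\le i\le d$, have raw features $\pm B_0e_i$, where $B_0$ is a large constant. All other nodes have raw feature zero.
- *Linear classes* $(i,\pm)$ are assigned the vectors $\bar x=\pm e_i$.
- There is one *wave class* for each shape. Its type is $\mathsf b=(\xi,\phi')$. Here $\xi$ is uniform on the cube $\|\xi\|_\infty\le2\varrho$, whose volume is $V=O(\Lambda)$, and $\phi'$ is uniform on $\{0,\pi/2,\pi,3\pi/2\}$. It is assigned $\bar x=(10(j+1)+r\phi',\ rT^\top\xi)$.
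- There is one *readout class* for each shape. Its type is $\mathsf a=(\zeta,\phi,\iota)$, where $\phi$ is uniform on the same four phases and $\iota$ is a uniform sign. For $k=3$, $\zeta$ is a standard Gaussian vector in the source register, conditioned on $\|\zeta\|_\infty\le\varrho$ and extended by zeros. For $k=2$, set $\zeta=0$ and $\phi=0$ instead. It is assigned $\gamma=(0,rT^\top\zeta)$.
- *Auxiliary readout classes* are assigned $\gamma=0,e_0,\dots,e_d$.

**Edges.** For readout and wave types of the same shape, define

$$
A_s(\mathsf a,\mathsf b)=\iota V\,\mathrm{Re}\big[\hat f_s(\xi-\zeta)e^{\mathrm i(\phi-\phi')}\big],\qquad A=\sum_{s\text{ of this shape}}(A_s-\bar A_s).
$$

Here $\bar A_s$ is the expectation of $A_s$ over the key locations, except that $\bar A_s=0$ when the source is key $0$. Note that $|A_s|=O(\Lambda)$.

Given the keys and types, edges are independent, with the following probabilities.

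| Pair | Probability |
|---|---|
| Readout and wave node of the same shape | $\frac12(1+\lambda A)$, clipped to $[\frac14,\frac34]$ |
| Any readout node and linear node $(i,\pm)$ | $\frac12(1\pm\gamma_i)$ |
| Linear or wave node and input node $(i,\pm)$ | $\frac12(1\pm\bar x_i\deg/B_0)$ |

There are no other edges. The quantity $\deg$ of a node is the sum over classes of its mean unclipped edge probability to that class. In the last row it refers to the linear or wave node. This is not circular, because the input classes always contribute $d+1$ in total.

The kernel $A$ averages to zero over $\iota$, and also over $\phi'$. Hence $\deg$ does not depend on the keys. Choose $B_0$ so that the probabilities in the last row lie in $[1/4,3/4]$. Then $\deg=\Theta(1)$ for every type.

**The large-graph limit.** Suppose no clipping occurs, and replace neighbor averages by expectations over types. Linear and wave nodes then have $Y^{(1)}=\bar x$ and $Y^{(2)}=1$. Other nodes have $Y^{(1)}=0$. A readout node has

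$$
Y^{(2)}(\mathsf a)=\frac{d+1+\Xi(\mathsf a)/2}{\deg(\mathsf a)},\qquad \Xi(\mathsf a)=\langle\gamma,W\rangle+\mathbb E_{\mathsf b}\big[(1+\lambda A(\mathsf a,\mathsf b))H(\mathsf b)\big], \tag{6}
$$

where $H(\mathsf b)=\sigma(\langle\bar x,W\rangle)$. The expectation is omitted for auxiliary readouts. The denominator is $d+1$ for those nodes and $d+3/2$ for the other readouts.

For fixed $Q$, the snapshot entries converge in probability to their limits as $N\to\infty$, uniformly over nodes and $\theta$. To see this, proceed through the forward and backward passes, replacing previously computed entries by their limits using Lipschitz continuity. Given a node's type, each remaining sum has independent bounded summands. Hoeffding's inequality and a union bound over nodes and a net of $\Theta$ then apply.

We take $N$ so large that, outside an event of probability $o(1)$, all degrees are $\Omega(N)$ and, when there is no clipping, all these errors are at most $e^{-Q}$.

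**Losses.** Only readout nodes have nonzero loss. Their output is $1+\beta Y^{(2)}/2$. At $\beta=1$ this is a fixed invertible affine function of $\Xi$, so we may specify losses in terms of $\Xi$. Put

$$
\alpha=\lambda\Lambda^{-k}/(2^{k-1}n_c).
$$

- A readout belonging to a shape has loss $\iota\,\Xi$ if $k=2$, and $\iota r^2\sin(\Xi/r+\phi)$ if $k=3$.
- For $\gamma=e_i$ with $i\ge1$, the loss is $n_c\alpha$ times the $i$th coordinate function of $\Phi_0$, evaluated at $\Xi$.
- For $\gamma=e_0$ and $\gamma=0$, the losses are $-K_0$ and $-K_1$ times the output, respectively.

Choose the constants $K_0$ and then $K_1$ so large that the limiting loss has derivative at most $-2$ in $w_0$ when $\beta=1$, and at most $-2$ in $\beta$ everywhere. Continue all losses linearly outside the bounded range of possible outputs. There are $O(1)$ labels, and Assumption 1 holds with $B=O(1)$.

### B.3 Supporting lemmas

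**Lemma 5 (No clipping).** *With probability $1-o(1)$ over the keys, $\sup\lambda|A|\le1/2$.*

*Proof.* Fix two types. The mean of $A$ is $O(\Lambda)$. By (P1), changing one key changes $A$ by $O(\Lambda)$. McDiarmid's inequality gives $|A|=O(\Lambda\sqrt M\log Q)$, except with probability $e^{-\Omega(\log^2Q)}$.

The types range over cubes of polynomial size and constant dimension, on which $A$ is $Q^{O(1)}$-Lipschitz. A union bound over a net makes the estimate uniform. Since $M=O(\Lambda Q)$, we obtain $\lambda|A|=O(\Lambda^{-1/2}\log Q)=o(1)$. ∎

Let $\mathcal E$ be the event that Lemma 5 and the large-graph estimates hold. It has probability $1-o(1)$.

**Lemma 6 (Stationary points).** *On $\mathcal E$, if $\mathcal G(\theta)\le\alpha\epsilon_0/2$, then key $M$ is present.*

*Proof.* The choices of $K_1$ and $K_0$ force $\beta=w_0=1$. Since $|r\phi'|+\|rT^\top\xi\|_1\le1$, we then have $H(\mathsf b)=r^2\cos(\langle\xi,z\rangle+\phi')$. This has mean zero over $\phi'$.

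For one shape, put $f=\sum_s(f_s-\bar f_s)$, with the same centering as in $A$, and put $\vartheta=\langle\zeta,z\rangle+\phi$. For any complex $c$ and real $x$,

$$
\mathbb E_{\phi'}\big[\mathrm{Re}(ce^{-\mathrm i\phi'})\cos(x+\phi')\big]=\tfrac12\mathrm{Re}(ce^{\mathrm ix}).
$$

The cube omits only frequencies with $\|\xi-\zeta\|_\infty\ge\varrho$. Fourier inversion in (6) therefore gives

$$
\Xi=r\langle\zeta,z\rangle+\tfrac12\iota\lambda r^2f(z)\cos\vartheta,
$$

with negligible error in value and in gradient with respect to $w$.

For $k=2$, the mean loss of the class is $\frac12\lambda r^2f$. For $k=3$, averaging first over $\iota$ gives

$$
\mathbb E\big[r^2\cos\vartheta\,\sin(\tfrac12\lambda rf\cos\vartheta)\big]=\tfrac14\lambda r^3f+\text{a cubic remainder}.
$$

By (5) and the uniform distribution of the source location, each $\bar f_s$ has $C^1$ norm $O(\Lambda^{-m})$ as a function of $z$. Together with (P3), this gives $f=O(1)$. The gradients of $f$ and $\vartheta$ with respect to $w$ are $O(1/r)$, so the remainder has gradient $O(\lambda^3)$.

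Sum over classes and use $r^k=\Lambda^{-k}R_j^k$. This yields

$$
\|\nabla_w\mathcal L-\alpha\nabla\Phi\|=O(\lambda^3+\lambda M\Lambda^{-m}).
$$

By (3), $\alpha\epsilon_0=\Omega(\lambda\Lambda^{-16}S^{-2/3})$. We also have $\lambda^2\le1/Q$, $S\le Q$, $\Lambda^{16}=O(Q^{1/5})$ and $m>2J+16$. The error is therefore $o(\alpha\epsilon_0)$, and Lemma 4 applies. ∎

Say that $\theta$ *misses* key $v$ if $u_v$ has distance at least $\sqrt\Lambda$ from the linear span of the content of its register. A missed key is not present.

For $n\ge1$, let $\mathsf T_n(\theta)$ be the snapshot obtained from the limiting formulas by deleting every $A_s$ whose source is at least $n$, while retaining all $\bar A_s$. By (P2), it depends on no key beyond $n$.

**Lemma 7 (Locality of snapshots).** *On $\mathcal E$, if $\theta\in\Theta$ misses all keys numbered at least $n$, then every entry of $\mathsf T_n(\theta)$ differs negligibly from the true snapshot. This refers to forward snapshots for $k=2$ and double snapshots for $k=3$.*

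*Proof.* Consider a deleted term $s$ with source $a$. There is a unit vector $e$ in its source register with $e\perp z$ and $\langle e,u_a\rangle\ge\sqrt\Lambda$. By (5), the dependence of $\hat f_s(\xi-\zeta)$ on $x=\langle e,\xi-\zeta\rangle$ is through the factor

$$
e^{-x^2/4-\mathrm ix\langle e,u_a\rangle}. \tag{7}
$$

*Forward tables and gradient.* For every $\theta$, including those with $w_0\neq1$,

$$
H(\mathsf b)=\sigma\big(w_0(10(j+1)+r\phi')+r\langle\xi,z\rangle\big).
$$

As $\xi$ moves along $e$, this expression is constant and its gradient in $\theta$ is affine. Extend the integral over $\xi$ from the cube to the whole space, at negligible cost, and integrate along $e$ first. The integrals of (7) against $1$ and $x$ are $e^{-\Omega(\Lambda)}$. Thus $\mathbb E_{\mathsf b}[A_sH]$ and its gradient are negligible.

There are only $O(M)$ terms. Their deletion therefore changes $\Xi$, $\nabla\Xi$, $\mathcal L$ and $\nabla\mathcal L$ negligibly. The other forward entries do not depend on the keys in the limit.

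*Backward table, for $k=3$.* Let $E(\mathsf a)$ be the derivative of a readout's loss with respect to its $Y^{(2)}$. For fixed $\beta,\phi,\iota$, it is a bounded Lipschitz function of $\Xi(\mathsf a)$. At a wave node, the limiting backward entry is

$$
D^{(2)}(\mathsf b)=\frac{\mathbb E_{\mathsf a}\big[(1+\lambda A(\mathsf a,\mathsf b))E(\mathsf a)\big]}{2d+3}.
$$

In the part of (6) containing $A$, extend the integral to the whole space and substitute $\xi'=\xi-\zeta$. This shows that, up to a negligible error, $\Xi(\mathsf a)$ depends on $\zeta$ only through $\langle\zeta,z\rangle$. Hence $E(\mathsf a)$ is negligibly close to a bounded function that is constant as $\zeta$ moves along $e$.

Remove the conditioning on the Gaussian vector $\zeta$, again at negligible cost. In $\mathbb E_{\mathsf a}[A_sE]$, integration along $e$ now produces the factor

$$
\int e^{-x^2/2-(\langle e,\xi\rangle-x)^2/4+\mathrm ix\langle e,u_a\rangle}\,dx=O(e^{-\Lambda/3}).
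$$

So the deleted terms contribute negligibly to $D^{(2)}(\mathsf b)$. After removing them, we may replace $E$ by its truncated version, using the forward estimate.

Backward entries at linear nodes depend on the keys only through $E$, and all remaining backward entries are zero. ∎

### B.4 Remaining steps toward the lower bounds

Give the algorithm all node types, which are independent of the keys. Simulate each neighbor sample by testing uniformly chosen nodes until an edge is found. On $\mathcal E$ this takes $O(1)$ expected tests per sample. By Markov's inequality, cutting off the simulation after $\Lambda Q$ edge tests changes the run with probability $o(1)$.

Consider the *ideal run*, in which the $n$th snapshot query $\theta_n$ is answered by $\mathsf T_n(\theta_n)$. We may assume that all $S$ snapshots are used, and we regard the output as $\theta_{S+1}$. Fix $n\le S+1$ and a key $v\ge n$. We bound the probability that $\theta_n$ does not miss $v$.

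Compare with a *reference run* in which $u_v$ is replaced by an independent copy. By (P2), the first $n-1$ answers are given by the same functions in both runs. In the reference run, $\theta_n$ is independent of the original $u_v$. A tube of radius $\sqrt\Lambda$ around a line occupies an $O(\Lambda^{-(m-1)/2})$ fraction of $[0,\Lambda]^m$. This bounds the probability in the reference run.

Now condition on the types, all key locations including the copy, and the randomness of the algorithm and the simulation. Let $P$ and $P'$ be the laws of the test answers preceding $\theta_n$ in the ideal and reference runs. By (P1), their edge probabilities differ by $O(\lambda\Lambda)$. Where they differ, both lie in $[1/4,3/4]$. Each new test thus multiplies the second moment of the likelihood ratio by at most $1+O(\lambda^2\Lambda^2)$, and repeated tests do not change it. Therefore

$$
\mathbb E_{P'}\big[(dP/dP')^2\big]\le\big(1+O(\lambda^2\Lambda^2)\big)^{\Lambda Q}\le2 .
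$$

Cauchy–Schwarz gives $P(F)\le\sqrt{2P'(F)}$ for every event $F$. Averaging with Jensen's inequality, the probability in the ideal run that $\theta_n$ does not miss $v$ is $O(\Lambda^{-(m-1)/4})$.

There are $O(\Lambda^{2J})$ pairs $(n,v)$, and $(m-1)/4>2J$. So with probability $1-o(1)$, the event $\mathcal E$ holds and each $\theta_n$ misses every key $v\ge n$.

Let the actual oracle return $\mathsf T_n(\theta_n)$ whenever it is accurate to $\tau$, and the exact snapshot otherwise. By Lemma 7, the actual and ideal runs coincide on the preceding event. Since $M\ge S+1$, the output misses key $M$. Lemma 6 and (3) then give

$$
\mathcal G(\theta_{S+1})^2>\frac{\alpha^2\epsilon_0^2}{4}=\Omega\big(\Lambda^{-36}Q^{-1}S^{-2+2/k}\big).
$$

For large $Q$, this exceeds $Q^{-1-\eta}S^{-2+2/k}$. By averaging, some fixed instance forces this outcome with probability at least $1/2$.

This proves the lower bounds in Theorems 2 and 3. The case $S=1$ implies the lower bound in Theorem 1. ∎
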